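# Routing open shop with preemption: a fixed-parameter algorithm, exponentially many stays, and PSPACE-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing open shop problem, $m$ machines travel through an edge-weighted graph with $g$ vertices, process the jobs located there, and return to a depot as early as possible. For unit processing times, van Bevern and Pyatkin showed that a machine makes only $O(g+m)$ stays in an optimal schedule, and derived a fixed-parameter algorithm. We ask how many stays are needed when processing times are arbitrary but preemption is allowed. We show that $2^{O(gm\log(g+m))}$ stays per machine always suffice and that, in a family of instances on paths, $2^{\Omega(g+m)}$ stays are necessary. The upper bound leads to an algorithm whose running time is $2^{(g+m)^{O(1)}}$ times a polynomial in the input size. The lower bound extends to a proof that the preemptive problem, with numbers in binary and $g,m$ part of the input, is PSPACE-complete even on paths.

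**Keywords:** routing · scheduling · setup times · preemption · fixed-parameter tractability · PSPACE

## 1 Introduction

In the open shop problem of Gonzalez and Sahni (1976), each job $J_i$ needs $p_{iq}$ time on each machine $M_q$, and its operations may be executed in any order. Averbakh et al. (2006) placed the jobs in the vertices of a network, so that the machines have to travel to them. We use the notation of van Bevern and Pyatkin (2016), but allow real-valued times and preemption.

**Definition 1.1 (network, routes).** A *network* is a connected graph with $g$ vertices, positive integer travel times $c$ on its edges, and a vertex called the *depot*. Shortest-path distances are denoted by $\operatorname{dist}$. A *stay* is a closed time interval spent in one vertex, possibly of length zero. A *route* is a finite sequence of stays that begins in the depot at time $0$ and ends in the depot. Consecutive stays are in adjacent vertices $u,v$ and are $c(u,v)$ time apart.

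**Definition 1.2 (ROS-PMTN).** An instance consists of a network, $m$ machines, $n$ jobs, a vertex for each job, and integer processing times $p_{iq}\ge0$. A *schedule* gives each machine a route through all vertices that contain jobs. For each $J_i$ and $M_q$, it also gives finitely many half-open intervals of total length $p_{iq}$ in which $M_q$ *processes* $J_i$. These intervals lie within stays of $M_q$ in the vertex of $J_i$. Intervals of the same machine, or of the same job, must be disjoint. The goal is to minimize the *makespan*, the time at which the last route ends.

Our proofs also apply if machines may skip vertices in which they have no work.

**Unit processing times versus preemption.** The open shop problem becomes polynomial under either of two assumptions: unit processing times or preemption. Van Bevern and Pyatkin (2016) carried the first over to routing, obtaining a running time of $2^{O(gm^2\log gm)}+O(mn\log n)$. Their argument rests on the fact that a route in an optimal schedule has $O(g+m)$ stays (their Lemma 3.4).

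Less is known under the second assumption. Pyatkin and Chernykh (2012) solved ROS-PMTN in polynomial time for $g=m=2$ and proved it strongly NP-hard for $g=2$ and unbounded $m$. Agzyamova and Chernykh (2022) solved a special case with two machines on a tree. We know of no polynomial-time algorithm for $(g,m)=(2,3)$ or $(3,2)$, and of no hardness result beyond NP-hardness.

This leads to our question: *how many stays does a machine need in an optimal preemptive schedule?* The argument for unit times uses that all machines have the same load, so that none can afford many detours. With arbitrary processing times, a lightly loaded machine can afford very many.

**Our results.**

1. Some optimal schedule has $2^{O(gm\log(g+m))}$ stays per machine, whatever the processing and travel times (Theorem 3.1).
2. On certain paths with $O(g)$ machines, every optimal schedule has a route with $2^{\Omega(g)}$ stays (Theorem 3.3).
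3. ROS-PMTN is fixed-parameter tractable parameterized by $g+m$. In particular, it is polynomial-time solvable for all fixed $g$ and $m$ (Theorem 4.1).
4. Deciding ROS-PMTN is PSPACE-complete, even on paths (Theorem 5.1).

The non-preemptive problem is in NP, since one can guess the order of the operations. Thus, unless NP = PSPACE, preemption makes the routing open shop harder. This contrasts with classical preemptive shop problems, in which few interruptions suffice (Baptiste et al. 2011).

**Input encoding.** All numbers are given in binary. The instances in results 2 and 4 contain exponentially large numbers, and some of their processing times are zero. For result 2, large numbers are unavoidable, since crossing an edge takes at least one time unit.

**Organization of this work.** Section 2 reduces the number of jobs. Section 3 bounds the number of stays from above and below. Section 4 gives the algorithm, and Section 5 proves PSPACE-completeness. Appendix A contains a combinatorial reduction that does not involve scheduling.

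## 2 Preprocessing for few jobs

We first describe schedules in a more convenient way.

**Definition 2.1 (configuration, plan).** A *configuration* states, for each machine, that it processes a certain job (and is in that job's vertex), that it is idle in a certain vertex, or that it is travelling. No job is given to two machines. There are at most $K:=(n+g+1)^m$ configurations.

Consider a sequence of *phases* $(C_k,t_k)_{k=1}^N$, each consisting of a configuration and a duration $t_k\ge0$. A *leg* of a machine is a pair $k<l$ of phases, its *ends*, such that the machine is in vertices $u$ and $v$ in these phases and travels in all phases between them. Its *distance* is $\operatorname{dist}(u,v)$. The sequence is a *plan* of *length* $\sum_k t_k$ if

- (P1) all machines are in the depot in $C_1$ and $C_N$, and each machine is in each vertex with jobs in some phase,
- (P2) for each leg $(k,l)$, the sum $t_{k+1}+\dots+t_{l-1}$ is at least its distance, and
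- (P3) the phases in which $M_q$ processes $J_i$ have total duration $p_{iq}$.

A schedule of makespan $L$ yields a plan of length $L$: cut it at all times at which something changes, and record the positions at these times in phases of duration zero. Conversely, a plan of length $L$ yields a schedule of makespan at most $L$ with at most $gN$ stays per route: machines take shortest paths and wait if they arrive early.

For a fixed sequence $\pi$ of configurations satisfying (P1), finding a shortest plan is a linear program $\mathrm{LP}(\pi)$. Hence every schedule can be given rational times without increasing its makespan.

*Merging* two jobs in the same vertex means replacing them by one job whose processing times are the sums of theirs. This is the job aggregation used by Sevastianov and Tchernykh (1998). A schedule for the merged instance is one for the original instance, with the same routes. For suitable jobs, nothing is lost.

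**Lemma 2.2.** *In polynomial time, one can merge jobs until $n\le g(3m^2+1)$ without changing the optimal makespan.*

*Proof.* Let a vertex $v$ contain at least $3m^2+2$ jobs. For each machine $M_q$, choose $3m$ jobs in $v$ with the largest processing times on $M_q$ and call them *heavy* for $M_q$. Merge two jobs in $v$ that are heavy for no machine into a job $J^*$. Number the machines so that its processing times satisfy $p^*_1\le\dots\le p^*_m$. Each job that is heavy for $M_q$ needs at least $p_q^*/2$ time on $M_q$.

Take a schedule with rational times for the original instance. Divide it into slots of equal length within which nothing changes, and rename the two jobs to $J^*$. The only possible defect is that two machines process $J^*$ in the same slot. We repair the machines in order.

Suppose that $M_q$ and an earlier machine process $J^*$ in slot $\tau$. At least $2m+1$ jobs that are heavy for $M_q$ are not processed in $\tau$. Machine $M_q$ spends more than $mp_q^*$ time on these jobs, whereas $M_1,\dots,M_q$ together spend at most $mp^*_q$ time on $J^*$. So there is a slot $\tau'$ in which $M_q$ processes one of these jobs and none of $M_1,\dots,M_q$ processes $J^*$. Exchange the work of $M_q$ in $\tau$ and $\tau'$. This removes a defect and creates none, except possibly on $J^*$ with later machines. The routes do not change. ∎

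## 3 Upper and lower bounds on the number of stays

### 3.1 Upper bound

**Theorem 3.1.** *Every ROS-PMTN instance has an optimal schedule in which each route has $2^{O(gm\log(g+m))}$ stays.*

The idea is to cut out the part of a plan between two equal configurations. This may leave a travelling machine with too little time. We compensate by reinserting some of the removed time at the cut, and treat the distances one scale at a time.

**Lemma 3.2.** *For every plan, there is a plan of the same length with at most $N^*:=2(8gmK^2)^g$ phases.*

*Proof.* Among the plans of this length, take one with the fewest phases, say $N$. Let $e_1,\dots,e_{g-1}$ be the edges of a minimum spanning tree, with weights $\theta_1\ge\dots\ge\theta_{g-1}$, and put $\theta_g:=0$. Define nested sets of phases as follows:

- $F_0:=\{1,N\}$.
- For $0<i<g$, the set $F_i$ consists of $F_0$ and the ends of all legs of distance at least $\theta_i$.
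- $F_g$ consists of all phases.

It suffices to show $|F_i|\le 8gmK^2|F_{i-1}|$ for $1\le i\le g$.

Fix $i$. If a leg has an end outside $F_{i-1}$, then its two vertices lie in one component of the forest with edges $e_i,\dots,e_{g-1}$. This is trivial for $i=1$. For $i>1$, the two vertices are joined by a path with all edges shorter than $\theta_{i-1}$, and so their path in the minimum spanning tree has the same property. Any two vertices in one component have distance at most $g\theta_i$.

A *segment* is a maximal run of consecutive phases outside $F_{i-1}$. In each segment, mark the first occurrence of each configuration. The unmarked phases of a segment form at most $K$ maximal runs, which we call *blocks*.

*Claim. If a configuration $C$ occurs at least twice in a block, then its total duration in the block is less than $g\theta_i$.*

Suppose not, and let $x<y$ be the first and last occurrence of $C$ in the block. Delete the phases $x+1,\dots,y$. Add the duration of each deleted phase to phase $x$ if its configuration is $C$, and otherwise to the marked phase of the segment with the same configuration. This preserves (P1), (P3), and the total duration of the segment.

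To check (P2), consider a leg $(k,l)$ of the new sequence. If $x$ is not strictly between its ends, then it is an old leg (reading $y$ for $x$ if $k=x$), and none of its inner phases was deleted or shortened. Now let $k<x<l$. If the machine travelled throughout the old segment, then the leg contains the whole segment and its duration is unchanged. Otherwise, each old leg of the machine between $k$ and $l$ has an end in the segment. The distance of the new leg is then at most $g\theta_i$, and phase $x$ alone lasts that long. We have obtained a plan with fewer phases, which proves the claim.

For $i=g$, the claim says that a block has at most $K$ phases. Let $i<g$. At most $K$ phases of a block have a configuration that is unique in the block, and the others have total duration less than $Kg\theta_i$. So each machine has at most $K+Kg$ legs of distance at least $\theta_i$ with both ends in the block. It has at most two legs with exactly one end there. In either case, a block contains at most $m(2K(g+1)+2)$ phases of $F_i$. Since there are fewer than $|F_{i-1}|$ segments,
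$$|F_i|\le|F_{i-1}|\bigl(1+K+Km(2K(g+1)+2)\bigr)\le 8gmK^2|F_{i-1}|.\qquad∎$$

*Proof of Theorem 3.1.* Apply Lemma 2.2, after which $K=2^{O(m\log(g+m))}$. By Lemma 3.2, the optimum is attained by one of the finitely many programs $\mathrm{LP}(\pi)$ in which $\pi$ has at most $N^*$ configurations. The resulting routes have at most $gN^*$ stays. ∎

### 3.2 Lower bound

**Theorem 3.3.** *For every even $k\ge4$, there is a ROS-PMTN instance on a path with $k+1$ vertices, with at most $10k+1$ machines and at most $10k$ jobs, such that every optimal schedule has a route with at least $2^{k/2-2}$ stays.*

We make schedules simulate a game in the style of the Chinese rings puzzle, in which a switch may be toggled only when certain other switches have prescribed values.

**Definition 3.4 (switch system).** A *switch system* has *switches* $1,\dots,k$. Each switch $j$ has an integer *quota* $N_j\ge1$ and a *guard* $\Gamma_j$, which *demands* values in $\{0,1\}$ for some switches greater than $j$. We require that $N_1=N_2=1$ and that no guard mentions switch $2$.

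In a word over $\{1,\dots,k\}$, consider only the letters whose guards mention $j$. A *$j$-gap* is the stretch between two consecutive such letters that demand different values for $j$. For $j\ge2$, a *$j$-word* is a word over $\{1,\dots,j\}$ in which

- the letters $1$ and $2$ occur exactly once each, and
- each $i\in\{3,\dots,j\}$ occurs once in each $i$-gap, nowhere else, and at most $N_i$ times.

A *solution* is a $k$-word. The system is *tight* if, for each $j\ge3$ with a nonempty guard, every $(j-1)$-word has at least $N_j$ many $j$-gaps.

A solution that contains every letter can be played as follows. Switches $1$ and $2$ start at $0$, and every other switch starts at the first value demanded for it. Each letter toggles its switch. Then each guard holds whenever its letter occurs. Such a solution *agrees with* assignments $X_1,\dots,X_k\in\{0,1\}^k$ if it begins with $1$, ends with $2$, and $X_j$ is the assignment just before the first occurrence of $j$.

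**Proposition 3.5.** *Given a tight switch system and assignments $X_j$ satisfying $\Gamma_j$ for $1\le j\le k$, one can construct in polynomial time an integer $L$ and a ROS-PMTN instance with the following properties. The network is a path with $k+1$ vertices, there are $m=1+\sum_j(4+2|\Gamma_j|)$ machines and $m-1$ jobs, and no schedule has makespan less than $L$. Moreover:*

1. *If some solution agrees with $X_1,\dots,X_k$, then there is a schedule of makespan $L$.*
2. *Each schedule of makespan $L$ yields a solution such that some route has at least as many stays as the letter $k$ has occurrences.*

We now give the construction.

**Network.** Let $d_k:=1$ and $d_j:=1+(4k+2)N_{j+1}d_{j+1}$ for $j<k$. The network is a path $v_1,\dots,v_k,o$ with $\operatorname{dist}(v_j,o)=d_j$ and depot $v_1$.

**Chains.** We use an auxiliary directed multigraph whose *nodes* are the switches and a *source* $k+1$. If $\Gamma_j$ mentions the switches $s_1>\dots>s_\ell$, then *chain $j$* consists of its own $\ell+1$ *arcs*
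$$k+1\to s_1\to\dots\to s_\ell\to j.$$
All arcs lead from larger to smaller nodes. For an arc $e$, let $r_e\le k$ be the number of arcs from $e$ to the end of its chain, including $e$.

**Machines and jobs.** There is one spare machine $H$. For each switch $j$, there are machines $A_j^0,A_j^1$, a job $a_j$ in $o$, and a job $b_j$ in $v_j$. For each arc $e$ of chain $j$, there are machines $B_e,D_e$, a job $a_e$ in $o$, and a job $b_e$ in $v_j$. All these machines, other than $H$, have *level* $j$.

The *deputy* of an arc $e$ of chain $j$ is $H$ if $e$ leaves the source. If $e$ leaves a switch $s$ for which $\Gamma_j$ demands $\sigma$, the deputy is $A_s^{1-\sigma}$. Only the following processing times will be positive.

| Job | Machines |
|---|---|
| $a_e$ | $B_e$ and the deputy of $e$ |
| $b_e$ | $D_e$ and $B_e$ |
| $a_j$ | $A_j^0$, $A_j^1$, and $D_e$ for all arcs $e$ entering $j$ |
| $b_j$ | $A_j^0$ and $A_j^1$ |

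Thus a machine of level $j$ works only in $o$ and $v_j$.

**Toggles.** In the *rest state* of an assignment $X$, machine $H$ is idle in $o$. Each $B_e$ processes $a_e$, each $D_e$ processes $b_e$, each $A_j^{X(j)}$ processes $b_j$, and each $A_j^{1-X(j)}$ processes $a_j$. Write $X^{(j)}$ for $X$ with switch $j$ toggled. If $X$ satisfies $\Gamma_j$, the *toggle of $j$ at $X$* leads from the rest state of $X$ to that of $X^{(j)}$:

1. Go through the arcs $e$ of chain $j$ in order. The deputy of $e$ takes over $a_e$. Then $B_e$ travels to $v_j$ and takes over $b_e$. Then $D_e$ travels to $o$ and takes over $a_t$, where $t$ is the head of $e$. If $t\ne j$, the machine relieved from $a_t$ is the deputy of the next arc, since $X$ satisfies $\Gamma_j$.
2. The machine relieved from $a_j$ travels to $v_j$ and takes over $b_j$. The machine relieved from $b_j$ travels to $o$ and takes over $a_j$.
3. The moves of step 1 are undone in reverse order.

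Every job is being processed throughout. The toggle lasts $(4|\Gamma_j|+6)d_j$ time, and the deputy of $e$ spends $(4r_e+2)d_j$ of it on $a_e$.

**Processing times.** Put
$$\Theta:=\sum_j N_j(4|\Gamma_j|+6)d_j,\qquad T:=(4k+1)\Theta,\qquad L:=T+2d_1.$$
The processing time of a job on a machine is the total time that the machine spends on it in the following pieces, which need not fit together:

- for each $j$, $N_j$ copies of the toggle of $j$ at $X_j$;
- for each $j$, two *pauses* of length $2\Theta$, one in the rest state of $X_j$ and one in that of $X_j^{(j)}$;
- for each job in a vertex $v_j$, time $d_j$ on the machine that has it in the rest state of $X_1$, and time $d_j$ on the machine that has it in the rest state of $X_2^{(2)}$.

All numbers have polynomially many bits. Each job in $o$ has total length $T$, and each job in $v_j$ has total length $T+2d_j$. So a job in a vertex $v$ has total length $L-2\operatorname{dist}(v_1,v)$, and no schedule has makespan less than $L$.

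*Proof of Proposition 3.5(1).* The machines go from the depot directly to their places in the rest state of $X_1$, and those with a job start on arrival. From time $d_1$ on, perform the toggles of the solution. Insert the two pauses for $j$ just before and just after the first toggle of $j$. If $j$ occurs only $N_j'<N_j$ times, stretch one of its toggles by the factor $N_j-N_j'+1$, letting machines wait on arrival. At time $d_1+T$, we reach the rest state of $X_2^{(2)}$. Each machine then keeps its job until it has to leave in order to reach the depot at time $L$. Every machine visits $o$, and hence all vertices.

This schedule differs from the list of pieces only in the assignments at which the toggles are performed. These affect only the times that $A_s^0,A_s^1$ spend on $a_s,b_s$, for each switch $s$. They do not affect the row and column sums of this $2\times2$ matrix. Its error is therefore
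$$\delta_s\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad |\delta_s|\le\Theta,$$
since all toggles together last $\Theta$ time. The two pauses for $s$ differ exactly in which of $A_s^0,A_s^1$ has which of $a_s,b_s$. Moving $|\delta_s|$ time from one of them to the other removes this error and changes no other total. ∎

For the converse, fix a schedule of makespan $L$. Each job is processed without a break from the earliest to the latest possible time. In particular, all jobs are processed throughout the *core* $[d_1,L-d_1]$. By a *moment* we mean a time in the core that is not an endpoint of a processing interval. As there are $m-1$ jobs, exactly one machine is *free*, that is, not processing, at each moment.

An arc $e$ is *open* if its deputy processes $a_e$, and *closed* otherwise. If $e$ is closed, then $B_e$ processes $a_e$, and hence $D_e$ processes $b_e$. An arc $e$ of chain $j$ is open for at most
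$$N_j(4r_e+2)d_j \tag{3.1}$$
time in total, since this is the processing time of $a_e$ on its deputy.

**Lemma 3.6.** *At each moment, the open arcs form a possibly empty directed path from the source. If $B_e$ or $D_e$ is free, the path ends with $e$. If $A_j^0$ or $A_j^1$ is free, the path ends in $j$, and for each of its arcs $e$, machine $B_e$ processes $b_e$ and machine $D_e$ works in $o$.*

*Proof.* One of $A_s^0,A_s^1$ always processes $b_s$. Hence each node has at most one available deputy, and at most one open outgoing arc. Suppose that a machine of switch $s$ is free or acts as a deputy. Then $a_s$ is processed by $D_e$ for some arc $e$ entering $s$. So $B_e$ processes $b_e$, and $e$ is open.

Following open arcs backwards thus always leads to the source, and the open arcs form a path. The statement about $A_j^0$ and $A_j^1$ follows too. If $B_e$ or $D_e$ is free, then $e$ is open. No open arc leaves its head, since this would require both $B_e$ and $D_e$ to work. ∎

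A *trip* of a machine of level $j$ is a maximal interval in the core in which the machine is free, and before and after which it works in different vertices. It lasts at least $d_j$ time. Distinct trips are disjoint, even for distinct machines.

During a trip, all other machines work and therefore do not move. Whether a working machine $B_e$ processes $a_e$ is determined by its vertex. Consequently, *the set of open arcs is constant during a trip*.

*Proof of Proposition 3.5(2).* For $j=1,\dots,k$, we choose certain moments as *marks* of $j$, so that the following hold:

- (a) The marks of $j$ lie in distinct trips of $A_j^0$, and at each of them the open arcs are exactly those of chain $j$.
- (b) If $\Gamma_j$ is nonempty, then arcs of chain $j$ are open only while a machine of level $j$ is free.
- (c) If $j\ge2$, then the marks of $1,\dots,j$, in chronological order, spell a $j$-word.

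For $j=k$, statements (a) and (c) prove the claim. Assume that the marks of all $i<j$ have been chosen.

*Step 1: during a trip of a machine of level $j$, all open arcs belong to chain $j$.* An arc of a chain $i>j$ is open for less than $d_j$ time by (3.1), so it is closed during the trip. An arc of a chain $i<j$ is closed by (b) if $\Gamma_i$ is nonempty. If $\Gamma_i$ is empty, the only arc of chain $i$ has head $i<j$. It is closed because, by Lemma 3.6, the path of open arcs ends in a node that is at least $j$.

By Lemma 3.6, the open arcs during a trip of $B_e$ or $D_e$ are therefore the arcs of chain $j$ up to $e$. During a trip of $A_j^0$ or $A_j^1$, they are the whole chain.

*Step 2: intervals that force a toggle.* Call an interval between two moments *forcing* if, at both ends, chain $j$ is closed and $A_j^0,A_j^1$ are working, and if these two machines have exchanged their vertices from one end to the other.

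Let $j\ge3$. At a mark of $i<j$, chain $j$ is closed by (a). If $\Gamma_i$ demands $\sigma$ for $j$, then $A_j^{1-\sigma}$ acts as a deputy in $o$ and $A_j^\sigma$ processes $b_j$. So the $j$-gaps of the word spelled so far give forcing intervals with disjoint interiors.

Let $j\le2$. By the pauses, each of $A_j^0,A_j^1$ processes $b_j$ for at least $2\Theta$ time. At most $2d_j<\Theta$ of this lies outside the core. Arcs are open only while $H$ works, which it does for $\Theta$ time. So, for each $\sigma$, there is a moment with no open arc at which $A_j^\sigma$ processes $b_j$ and $A_j^{1-\sigma}$ processes $a_j$. We use the one forcing interval between these two moments.

*Step 3: counting.* In each of these intervals, both $A_j^0$ and $A_j^1$ make a trip. Place one mark of $j$ in such a trip of $A_j^0$. This gives (a).

For each arc $e$ of chain $j$, machine $B_e$ works in $v_j$ at the mark and $D_e$ works in $o$, by Lemma 3.6. At both ends of the interval it is the other way round. So $B_e$ and $D_e$ each make at least two trips in the interval.

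By Step 1, an arc $e$ of chain $j$ is open during the trips of the machines of $e$, of all later arcs, and of switch $j$. Within each interval, it is therefore open for at least $(4r_e+2)d_j$ time while a machine of level $j$ is free. By (3.1), there are at most $N_j$ intervals, which gives (c).

If $\Gamma_j$ is nonempty, there are at least $N_j$ intervals, by tightness for $j\ge3$ and since $N_j=1$ for $j\le2$. The time in (3.1) is then used up by these trips, which gives (b). ∎

*Proof of Theorem 3.3.* For each $j\ge3$, let $\Gamma_{j-1}$ demand $1$ for $j$. Let $\Gamma_{j-2}$ and, if $j\ge4$, also $\Gamma_{j-3}$ demand $0$ for $j$. Each guard mentions at most three switches.

Put $w_2:=12$. Obtain $w_j$ from $w_{j-1}$ by inserting $j$ between any two adjacent letters of which exactly one is $j-1$, and then deleting all letters $j-3$. Let $N_j$ be the number of letters $j$ in $w_j$.

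By induction, deleting all letters less than $j-2$ from any $j$-word gives $w_j$ or its reverse. So the system is tight, and every solution contains $k$ exactly $N_k$ times. Starting from $12$ and inserting each letter into its gaps gives a solution containing every letter. Read $X_1,\dots,X_k$ off this solution. By Proposition 3.5, the optimal makespan is $L$, and every optimal schedule has a route with at least $N_k$ stays.

It remains to estimate $N_k$. Write $q,r,s,t$ for $j-1,j,j+1,j+2$. A factor $rqr$ of $w_j$ becomes $rsqsr$ in $w_{j+1}$ and $r\,tst\,tst\,r$ in $w_{j+2}$. Factors $rqr$ with distinct middle letters yield factors $tst$ with distinct middle letters. So the number of these factors at least doubles every two steps. As $w_4=4342$, we get $N_k\ge2^{k/2-2}$. ∎

## 4 Fixed-parameter algorithm

**Theorem 4.1.** *An optimal schedule for a ROS-PMTN instance $I$ is computable in $2^{(g+m)^{O(1)}}\cdot|I|^{O(1)}$ time.*

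Solving $\mathrm{LP}(\pi)$ for all sequences $\pi$ of at most $N^*$ configurations would take time doubly exponential in the parameter. To avoid this, we shrink the numbers, as is common in kernelization (Etscheid et al. 2017). Let $w$ be the vector of all processing times and all distances between distinct vertices, and put $\Delta:=(N^*)^{nm}$.

**Algorithm 4.2.**

1. Merge jobs until $n\le g(3m^2+1)$, and define $K,N^*,\Delta,w$ for the resulting instance. (Lemma 2.2)
2. Replace $w$ by a vector $\bar w$ of small integers, using $B:=3(N^*\Delta)^2+1$. (Proposition 4.4)
3. Find an optimal plan for $\bar w$ with at most $N^*$ phases. Let $\pi$ be its sequence of configurations. (Lemma 4.5)
4. Solve $\mathrm{LP}(\pi)$ for $w$, split the merged jobs, and return the schedule.

We write $\mathrm{LP}(\pi)$ in the variables $s_k:=t_1+\dots+t_k$. Its constraint matrix depends only on $\pi$, and each right-hand side is zero or an entry of $w$.

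**Lemma 4.3.** *If $\pi$ has at most $N^*$ configurations, then every subdeterminant of the constraint matrix of $\mathrm{LP}(\pi)$ has absolute value at most $\Delta$.*

*Proof.* The rows for $t_k\ge0$ and for (P2) have at most one entry $1$, at most one entry $-1$, and zeros otherwise. Any matrix of such rows is totally unimodular. Each of the $nm$ rows for (P3) is a sum of at most $N^*$ such rows. The bound follows by multilinearity. ∎

**Proposition 4.4 (Frank and Tardos 1987).** *Given $w\in\mathbb Q^d$ and a positive integer $B$, one can compute in polynomial time a vector $\bar w\in\mathbb Z^d$ with $\|\bar w\|_\infty\le2^{4d^3}B^{d(d+2)}$ such that $b\cdot w$ and $b\cdot\bar w$ have the same sign for all $b\in\mathbb Z^d$ with $\|b\|_1<B$.*

**Lemma 4.5.** *Deciding whether an instance $I$ has a schedule of makespan at most a given number is in PSPACE. An optimal plan with at most $N^*$ phases is computable in $2^{|I|^{O(1)}}$ time.*

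*Proof.* By Lemmas 3.2 and 4.3, some optimal plan has at most $N^*$ phases, and its durations are multiples of $1/\Delta'$ for an integer $\Delta'\le\Delta$. Its length is at most $\sum p_{iq}+g\max\operatorname{dist}$. All these numbers have $|I|^{O(1)}$ bits.

Guess $\Delta'$, and then guess the phases one at a time. To verify (P1)–(P3), it suffices to store

- the number of phases so far, the elapsed time, and the work done on each operation, and
- for each machine, its last vertex, the time since it left that vertex, and the set of visited vertices.

This takes polynomial space, so the first claim follows from Savitch's (1970) theorem. Searching the graph of all stored states gives the second. ∎

*Proof of Theorem 4.1.* After line 1, both $\log B$ and the dimension of $w$ are polynomial in $g+m$. So the entries of $\bar w$ have $(g+m)^{O(1)}$ bits. Signs and triangle inequalities are preserved, so $\bar w$ describes an instance on the complete graph. Line 3 takes $2^{(g+m)^{O(1)}}$ time by Lemma 4.5. The program in line 4 has size $2^{(g+m)^{O(1)}}|I|^{O(1)}$.

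For correctness, consider all bases of all programs $\mathrm{LP}(\pi')$ in which $\pi'$ has at most $N^*$ configurations. By Cramer's rule and Lemma 4.3, each coordinate of a basic solution has the form $b\cdot w/\Delta'$. Here $b$ is integral with $\|b\|_1\le N^*\Delta$, the integer $\Delta'\le\Delta$ is common to all coordinates, and neither depends on $w$.

Whether a basic solution satisfies a given constraint is therefore decided by the sign of an integer linear form in $w$ of $\ell_1$-norm less than $B$. The same holds for the comparison of the lengths of two basic solutions. Hence the same bases are feasible for $w$ and $\bar w$, and the same ones are optimal among all of them. Since $\pi$ has such an optimal basis for $\bar w$, it has one for $w$. ∎

## 5 PSPACE-completeness

**Theorem 5.1.** *Deciding whether a ROS-PMTN instance has a schedule of makespan at most a given integer is PSPACE-complete. This holds even if the network is a path with the depot at one end.*

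*Proof.* Membership is Lemma 4.5. For hardness, we use the following problem, which is PSPACE-complete (Gopalan et al. 2009). Given a 3-CNF formula $\psi$ and satisfying assignments $\alpha,\beta$, decide whether $\alpha$ and $\beta$ are *connected*. This means that one can get from $\alpha$ to $\beta$ through satisfying assignments by changing one variable at a time.

Proposition A.1 turns $(\psi,\alpha,\beta)$ into a tight switch system with assignments $X_1,\dots,X_k$. Apply Proposition 3.5 to it. If $\alpha$ and $\beta$ are connected, some solution agrees with $X_1,\dots,X_k$, and there is a schedule of makespan $L$. Conversely, such a schedule yields a solution, and so $\alpha$ and $\beta$ are connected. ∎

## 6 Open questions

In our lower bounds, $g$ and $m$ grow together. We do not know whether polynomially many stays suffice when one of them is fixed, or whether ROS-PMTN is in NP for $g=2$. For $m=\Theta(g)$, the logarithm of the worst-case number of stays lies between $\Omega(g)$ and $O(g^2\log g)$, and its exact order is open.

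## Appendix A On the hardness of tight switch systems

**Proposition A.1.** *Given a 3-CNF formula $\psi$ and satisfying assignments $\alpha,\beta$, one can compute in polynomial time a tight switch system and assignments $X_j$ satisfying $\Gamma_j$ such that the following hold.*

1. *If the system has a solution, then $\alpha$ and $\beta$ are connected.*
2. *If $\alpha$ and $\beta$ are connected, then some solution agrees with $X_1,\dots,X_k$.*

A clock will force exponentially many rounds. The order of the letters in a round encodes truth values, in the spirit of Opatrny's (1979) reduction to the betweenness problem. Two banks of variables take turns in carrying an assignment from one round to the next. Two such banks also appear in the reduction of Fotakis et al. (2026) for pinwheel scheduling.

*Proof.* **Constraints for one round.** Let $\psi$ have $\nu$ variables. Take *banks* $Y=\{y_0,\dots,y_\nu\}$ and $Z=\{z_0,\dots,z_\nu\}$ and further variables $f_0,f_1,f_2$. The banks encode the assignments $\hat y:=(y_i\oplus y_0)_{i=1}^\nu$ and $\hat z:=(z_i\oplus z_0)_{i=1}^\nu$. Call an assignment of all these variables *good* if

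- $\hat y$ and $\hat z$ satisfy $\psi$ and differ in at most one position,
- $f_1=f_0$ holds exactly if $\hat y=\alpha$, and
- $f_2=f_0$ holds exactly if $\hat y=\beta$.

We express goodness by constraints on a larger set $U$ of variables. First write it as a 3-CNF formula with one auxiliary variable per gate of a circuit. Replace each clause $(\ell_1\vee\ell_2\vee\ell_3)$ by the not-all-equal constraints $\mathrm{NAE}(\ell_1,\ell_2,u)$ and $\mathrm{NAE}(\bar u,\ell_3,f_0)$, with a new variable $u$. Replace each negated variable $\bar x$ by a new variable $x'$ subject to $\mathrm{NAE}(x,x,x')$. Finally, give each occurrence of a variable its own copy, constrained to equal the original.

We obtain equality constraints and pairwise disjoint NAE triples. Both these constraints and goodness are invariant under complementing all variables, so it suffices to compare them for $f_0=0$. Hence the good assignments are exactly those that extend to an assignment of $U$ satisfying all constraints. An extension is computable in polynomial time.

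**Clock and items.** The switches are, in increasing order, the *clock switches* $1,\dots,r$ with $r:=\nu+6$, the *items* $U\cup\{*\}$, and the *counters* defined below.

For $3\le j\le r$, the guard of $j-1$ demands $1$ for $j$, the guards of $1,\dots,j-2$ demand $0$ for $j$, and $N_j:=2^{j-3}$. By induction, a $j$-word has $2^{j-2}+1$ letters, with $j$ exactly in every second position, starting with the second. We call the letters of an $r$-word *ticks* and number them $0,\dots,R$, where $R:=2^{r-2}$. The odd ticks are the letters $r$. *Round* $t$ is the stretch between ticks $t-1$ and $t$.

For each item, the guard of $r$ demands $1$, the guards of $1,\dots,r-1$ demand $0$, and the quota is $R$. So each item occurs exactly once per round. Counters will have empty guards, so the system is tight.

The *value* of $u\in U$ in a round is $0$ if $u$ lies between $*$ and the even tick bounding the round, and $1$ otherwise.

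**Counters.** For disjoint sets $P,Q$ of clock switches and items, the counter $[P\mid Q]$ is a switch for which the guards of $P$ demand $0$ and those of $Q$ demand $1$. Its gaps are the changes between $P$ and $Q$ in the word restricted to $P\cup Q$.

For distinct items $x,u,v$, let $\langle x;u,v\rangle:=[\{1,\dots,r,x\}\mid\{u,v\}]$. It has four gaps in a round if $x$ lies between $u$ and $v$, and two otherwise. We use the following counters.

*(i) For each equality $u=v$, the counter $\langle *;u,v\rangle$ with quota $2R$.* The quota is met exactly if $u$ and $v$ have the same value in every round.

*(ii) For each triple $(u,v,x)$, the counters $\langle u;*,v\rangle$, $\langle v;*,x\rangle$, $\langle x;*,u\rangle$, each with quota $2R$.* The quotas are met exactly if no member of the triple ever lies between $*$ and its cyclic successor. If all three members have the same value, the one closest to $*$ violates this. Otherwise exactly two have the same value, and one of them is the successor of the other. Placing the successor closer to $*$ then meets the condition.

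*(iii) The counters $\langle *;f_0,f_1\rangle$ and $\langle *;f_0,f_2\rangle$, each with quota $4R-2$.* The quotas are met exactly if $f_1=f_0$ in some round and $f_2=f_0$ in some round.

*(iv) For each $y\in Y$, the counters $[\{1,\dots,r-1,y\}\mid\{*\}]$ and $[\{1,\dots,r-1,*\}\mid\{y\}]$, each with quota $3R/2$.* Let $y$ have value $0$ in $n_0$ rounds and value $1$ in $n_1$ rounds, and let its value change across $\delta$ odd ticks. A round with value $0$ contributes one gap to the first counter and two to the second. A round with value $1$ does the opposite. Each change across an odd tick contributes one more gap to both. The totals are $R+n_1+\delta$ and $R+n_0+\delta$. So the quotas are met exactly if $\delta=0$ and $n_0=n_1$.

*(v) For each $z\in Z$, the counters $[\{r,z\}\mid\{*\}]$ and $[\{r,*\}\mid\{z\}]$, each with quota $3R/2$.* By the same count, the quotas are met exactly if $z$ keeps its value across the even ticks $2,4,\dots,R-2$ and has each value in half of the rounds.

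**Proof of (1).** In a solution, every round carries a good assignment by (i) and (ii). Consecutive rounds share $\hat y$ or $\hat z$ by (iv) and (v). So all the encoded assignments are connected to each other. By (iii), they include $\alpha$ and $\beta$.

**Proof of (2).** A shortest path from $\alpha$ to $\beta$ has fewer than $2^\nu$ steps, and $R/8=2^{\nu+1}$. So there are satisfying assignments $x_1,\dots,x_{R/4}$ that include $\beta$, such that consecutive ones differ in at most one position and $x_i=\alpha$ for $i\le R/8$ and for $i=R/4$.

In rounds $4i-3,\dots,4i$, let $\hat y=x_i$, with $y_0$ taking the values $0,0,1,1$. In rounds $4i-2,\dots,4i+1$, counted modulo $R$, let $\hat z=x_i$, with $z_0$ taking the values $0,0,1,1$. In each round, put $f_0=0$ and complete this to a good assignment. Extend it to $U$ and order the items as in (ii), both by a fixed polynomial-time rule. All quotas are then met.

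Let tick $0$ be the letter $1$, so that tick $R$ is the letter $2$. Insert each counter immediately before the letter that ends its gap, breaking ties by index. This is a solution. Every counter is mentioned by $*$ and has a gap in round $1$, so every letter occurs.

It remains to compute the assignments $X_j$ without knowing the path. In the rounds $t\le R/2$ and $t=R$, we have $\hat y=\hat z=\alpha$. The order of the items there depends only on $\alpha$ and on $t\bmod4$, and is computable in polynomial time. This determines the initial assignment and the word up to tick $1$. It therefore determines $X_j$ for $j=1$, for all items, and for all counters.

The letter $2$ occurs as tick $R$, and a letter $j\in\{3,\dots,r\}$ first occurs as tick $R/2^{j-2}\le R/2$. Just before this tick, switch $1$ has value $1$ and switches $2,\dots,j$ have value $0$. The larger clock switches and the items have the values demanded by $\Gamma_j$. Each counter has the value demanded by $\Gamma_j$ if $\Gamma_j$ mentions it. Otherwise, it has the last value demanded in the preceding round, whose order is known.

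These rules run in polynomial time, and they give assignments that satisfy the guards whether or not $\alpha$ and $\beta$ are connected. If they are connected, the solution above agrees with these assignments. ∎
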